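# On the interaction of encoder, decoder and coding vector in recurrent encoder-decoder approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent encoder-decoder has three sizes: the encoder width, the decoder width and the dimension $N$ of the coding vector. Suppose that each size is sufficient for a given target when the other two are unrestricted. Are they sufficient together? We answer this question in the linear setting of Li, Jiang and Li (2022). The joint error can exceed the sum of the three separate errors by a factor of order $\sqrt N$, and by no more. The loss is expensive to remove. If the encoder width is kept fixed and the decoder is widened from $m$ to $M$, the worst-case factor has exact order $\sqrt{1+x\log(1+x)}$, where $x=m/\log M$. A constant factor therefore requires an exponentially wider decoder, and likewise an exponentially longer coding vector, and these suffice. The lower bounds hold for scalar sequences and survive a polynomial enlargement of the encoder. As a by-product, we determine the optimal order of sparse de la Vallée Poussin kernels.

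## 1 Introduction

Encoder-decoder models divide a sequence to sequence task into three stages: reading the input, storing a summary, and producing the output (Cho et al., 2014; Sutskever et al., 2014). Each stage has its own size. A natural way to choose these sizes is to shrink one stage at a time, keeping the others large, and then to combine the three values found.

Existing theory seems to support this procedure. Li et al. (2022) proved approximation rates for linear recurrent encoder-decoders that are built from an encoder term, a decoder term and a tail of singular values. Those rates are upper bounds in terms of smoothness, memory and rank. They leave open whether the *actual* error of an individual target separates in the same way. It might be that a narrow encoder works only with the help of a very wide decoder.

We show that this happens, and we measure by how much. There are three main results.

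1. For every target, the joint error is at most $4\sqrt N$ times the sum of the separate errors. The order $\sqrt N$ is attained for all widths that are at least $N$.
2. We find the exact order of the loss when the decoder is enlarged by any amount. Polynomial enlargement gains only a constant, and exponential enlargement removes the loss. The coding vector has the same exponential threshold.
3. The obstruction remains when the encoder width $m_E$ is also raised to $m_E^{7/5}$.

**Organisation.** Section 2 discusses earlier work and Section 3 defines the errors to be compared. Section 4 states and interprets the results. The appendices contain the proofs.

**Notations.** The letters $C,c$ denote positive absolute constants, which may change between occurrences, and $\asymp$ means equality up to such constants. An unmarked norm of a function is its $L^1$ norm. We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$, and $\mathbb E$ for the mean over a torus. For $S\subset[N]$, the symbols $u_S$ and $y_S$ denote products of coordinates over $S$.

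## 2 Related work

The functional framework for linear RNNs is due to Li et al. (2021). Li et al. (2022) extended it to encoder-decoders, identified the coding dimension with a rank, and showed that the worst-case error is an $L^1$ distance between kernels. We use their model and norm unchanged.

In a Hilbert norm, restrictions on different variables can be combined by orthogonal projection, as in the higher-order SVD (De Lathauwer et al., 2000). In other norms, our question is a relative of the classical comparison between total and partial best approximations. For polynomials of two variables in the uniform norm, Bernstein (1951) obtained a logarithmic loss, whose sharpness was established by Temlyakov (1975; 1981). There the approximating spaces are fixed, and doubling one degree removes the loss by de la Vallée Poussin summation. Recurrent models choose their own exponents, which changes both conclusions. An analogous failure for the Hamming distance to tensor product codes was found by Valiant (2005).

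Operators that fix a given subspace and have controlled norm and rank are studied under the name of the uniform approximation property. Bożejko & Pełczyński (1979) treated the translation-invariant version on compact abelian groups. Figiel et al. (1988) and Bourgain (1992) proved exponential lower bounds in $L^1$. These do not settle our problem, since a best model may depend nonlinearly on the target and select new exponents on both sides. Kashin et al. (2021) studied the related problem of finding an $M$-term trigonometric polynomial of small $L^1$ norm whose coefficients equal one on a prescribed $m$-point set. The question of which $M$ guarantee norm $O(m^\alpha)$ is recorded by Kosov & Temlyakov (2023, Remark 3.2). Corollary 4.4 answers it up to constants in $\log M$.

Several of our tools are borrowed. The kernel in Lemma C.1 is the classical sumset construction. The upper bound for the coding vector is an application of Barvinok (2014). The lower bounds use complex Riesz products (Salem & Zygmund, 1947), averages of Riesz products (Méla, 1982), and an addressing device in the spirit of Krause & Pudlák (1997). Frequency localisation for windowed sums of undamped exponentials appears in Chen et al. (2016). We prove the version needed for arbitrary stable exponents.

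## 3 Problem formulation

**Targets.** A target maps an input $\boldsymbol x\in C_0((-\infty,0],\mathbb R^d)$ to the outputs
$$H_t(\boldsymbol x)=\int_0^\infty x_{-s}^\top\rho(t,s)\,ds,\qquad t\ge0,$$
where $\rho$ is integrable. By Li et al. (2022, Lemma B.1),
$$\int_0^\infty\sup_{\|\boldsymbol x\|_\infty\le1}|H_t(\boldsymbol x)|\,dt=\sum_{i=1}^d\iint|\rho_i(t,s)|\,dt\,ds=:\|\rho\|.$$
We identify a target with its kernel $\rho$.

**Models.** A linear recurrent encoder-decoder has the kernel
$$\hat\rho(t,s)^\top=o^\top e^{Vt}PQe^{Ws}U.$$
Here $W\in\mathbb R^{m_E\times m_E}$ and $V\in\mathbb R^{m_D\times m_D}$ have eigenvalues with negative real parts. The other parameters are $U\in\mathbb R^{m_E\times d}$, $Q\in\mathbb R^{N\times m_E}$, $P\in\mathbb R^{m_D\times N}$ and $o\in\mathbb R^{m_D}$. The *decoder space* and the *encoder space* are
$$\mathcal D=\{t\mapsto o^\top e^{Vt}z:z\in\mathbb R^{m_D}\},\qquad \mathcal F=\{s\mapsto (z^\top e^{Ws}U)^\top:z\in\mathbb R^{m_E}\}.$$
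As $P$ and $Q$ vary, $\hat\rho$ runs through all elements of $\mathcal D\otimes\mathcal F$ of rank at most $N$.

**Definition 3.1.** *The joint error $\mathcal E(m_E,m_D,N)$ of a target $\rho$ is the infimum of $\|\rho-\hat\rho\|$ over models of at most these sizes. An argument $\infty$ leaves that size unrestricted. The separate errors are*
$$\mathcal E_E(m_E)=\mathcal E(m_E,\infty,\infty),\quad \mathcal E_D(m_D)=\mathcal E(\infty,m_D,\infty),\quad \mathcal E_C(N)=\mathcal E(\infty,\infty,N).$$
*Their sum is denoted by $\Sigma(m_E,m_D,N)$.*

Clearly $\mathcal E\ge\Sigma/3$. We ask for the reverse inequality.

**Remark 3.1.** If kernels were compared in $L^2$, we would have $\mathcal E\le\Sigma$. It would be enough to project a good rank-$N$ approximation orthogonally onto a good decoder space and a good encoder space. The effects below come from measuring the error on worst-case bounded inputs.

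## 4 Approximation results

### 4.1 The loss at fixed sizes

We first combine the three sizes without enlarging any of them.

**Theorem 4.1.**

*(a) For every $d$, every target and all sizes,*
$$\mathcal E(m_E,m_D,N)\le4\sqrt N\;\Sigma(m_E,m_D,N).$$

*(b) Let $d=1$ and $m_E,m_D\ge N\ge4$. There is a target with $\Sigma(m_E,m_D,N)\le1$ and $\mathcal E(m_E,m_D,\infty)\ge c\sqrt N$.*

Appendix B gives the proof. The coding dimension thus controls how strongly the encoder and decoder interact. With a short coding vector the stages can be sized separately, however wide they are.

### 4.2 Removing the loss by enlargement

Next we keep the encoder width and enlarge the other stages.

**Theorem 4.2.** *The following hold for every $d$, every target and all sizes.*

*(a) If $k\in[m_D]$ and $M\ge(em_D/k)^{Ck}$, then*
$$\mathcal E(m_E,M,\infty)\le C\sqrt{m_D/k}\;\big(\mathcal E_E(m_E)+\mathcal E_D(m_D)\big).$$

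*(b) If $k\in[N]$ and $N'\ge(eN/k)^{Ck}$, then*
$$\mathcal E(m_E,\infty,N')\le C\sqrt{N/k}\;\big(\mathcal E_E(m_E)+\mathcal E_C(N)\big).$$

*(c) $\mathcal E(m_E,C^{m_D},C^N)\le C\,\Sigma(m_E,m_D,N)$.*

The main step, in Appendix C, is a de la Vallée Poussin operator for an arbitrary stable recurrence on the half-line. Its bounds do not depend on the stability margin, the spacing of the eigenvalues or their multiplicities.

**Remark 4.1.** Oscillation is responsible for the exponential width. If $\mathcal E_D(m_D)$ is defined using only decoders with real eigenvalues, then (a) holds with a constant factor as soon as $M\ge(2m_D)^C$. The enlarged decoder is allowed complex eigenvalues. This follows from the last assertion of Proposition C.2.

### 4.3 Exponential enlargement is necessary

The target in Theorem 4.1(b) becomes easy when either width is doubled. The next target is much more resistant.

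**Theorem 4.3.** *Let $d=1$, $N\ge2$, $m_D\ge2N$ and $m_E\ge N^{CN}$. There is a target with*
$$\mathcal E(m_E^2,m_D,N)=0,\qquad \mathcal E_E(m_E)\le1,$$
*and hence $\Sigma(m_E,m_D,N)\le1$, that has both of the following properties.*

*(a) If $k\in[N]$ and $M\le(m_D/k)^{(k+1)/2}$, then $\mathcal E(m_E^{7/5},M,\infty)\ge c\sqrt{N/k}$.*

*(b) If $N\le N'\le2^N$, then $\mathcal E(m_E^{7/5},\infty,N')\ge c\sqrt{N/\log N'}$.*

The construction, in Appendix D, uses the temporal product structure. The target is a damped version of $\sum_{j\le N}y_j(t)b_j(s)$, and the features $b_j$ are expensive to encode. This sum is the linear part of a Riesz product, which has small $L^1$ norm. It can therefore be replaced, at small cost, by higher-order terms of that product. We arrange that the higher-order features are cheap to encode. A narrow encoder can then do the job, but it must transmit exponentially many of them.

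For example, take $m_D=2N$. The target is represented exactly with $N$ code coordinates and $2N$ decoder units. Encoder width $m_E$ allows error $1$, but bounded error at that width requires both of the other sizes to be $2^{\Omega(N)}$.

For equal widths $m_E=m_D=m$, we may take $N\asymp\log m/\log\log m$. Bounded error then requires an encoder wider than $m^{7/5}$ or a decoder of width $m^{\Omega(\log m/\log\log m)}$. When $d=1$, the roles of the encoder and decoder can be exchanged throughout.

### 4.4 The exact trade-off

Let $\kappa(m,M)$ be the least constant such that
$$\mathcal E(m_E,M,\infty)\le\kappa(m,M)\big(\mathcal E_E(m_E)+\mathcal E_D(m)\big)$$
for all targets and all $m_E$. For comparison, define
$$\kappa_{\mathbb T}(m,M)=\sup_{\Gamma\subset\mathbb Z,\ |\Gamma|=m}\ \inf\big\{\mathbb E|v|:\ v\text{ has at most }M\text{ frequencies},\ \hat v=1\text{ on }\Gamma\big\}.$$

**Corollary 4.4.** *For all $M\ge m\ge2$,*
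$$\kappa(m,M)\asymp\kappa_{\mathbb T}(m,M)\asymp\sqrt{1+\frac m{\log M}\log\Big(1+\frac m{\log M}\Big)}.$$

This is deduced in Appendix E. The loss stays of order $\sqrt m$ for every fixed polynomial $M$. For fixed $0<\alpha<1/2$, it falls to order $m^\alpha$ exactly when $\log M$ is of order $m^{1-2\alpha}\log m$. It becomes bounded when $\log M$ is of order $m$.

## 5 Conclusion

In the worst-case norm, the three sizes of a linear recurrent encoder-decoder cannot in general be chosen separately. Doing so can lose a factor $\sqrt N$, and a polynomial saving in encoder width can cost an exponential amount of decoder width and coding dimension. For the decoder, the whole trade-off is determined up to constants.

Two questions remain open. For the coding vector, our bounds differ by the square root of a logarithm at intermediate sizes. We also do not know whether raising both widths to a sufficiently large fixed power always gives a constant loss. The exponent $7/5$ has not been optimised.

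**Reproducibility statement.** No numerical experiments are used. The proofs are located as follows.

| Result | Subject | Proof |
|---|---|---|
| Lemmas A.1, A.2 | Exponential sums | Appendix A |
| Theorem 4.1 | Loss at fixed sizes | Appendix B |
| Theorem 4.2 | Upper bounds after enlargement | Appendix C |
| Theorem 4.3 | Lower bounds after enlargement | Appendix D |
| Corollary 4.4 | Exact trade-off | Appendix E |

## A Properties of exponential sums

### A.1 Localisation

Call a monic polynomial $\pi$ *stable* if its roots have negative real parts. Let $X(\pi)$ be the complex solution space of $\pi(d/dt)f=0$. By the Cayley–Hamilton theorem, a decoder space lies in $X(\pi)$ for the characteristic polynomial $\pi$ of $V$. Conversely, for real stable $\pi$, the companion matrix realises the real elements of $X(\pi)$ as a decoder space of width $\deg\pi$. The same holds for encoders when $d=1$.

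Fix the Lipschitz cutoff $\chi(t)=\max\{0,1-|\log_2t-1|\}$. It is supported in $[1,4]$ and satisfies $\sum_{\tau\in2^{\mathbb Z}}\chi(t/\tau)=1$ for $t>0$. Put $c_\chi=\int e^{-t}\chi(t)\,dt$.

**Lemma A.1.** *Let $Y$ be an $m$-dimensional subspace of $L^1$. There is a projection onto $Y$ of norm at most $m$. There is also a function $w\ge0$ with $\int w\le m$ and $|f|\le\|f\|w$ for all $f\in Y$.*

*Proof.* Take an Auerbach basis $f_1,\dots,f_m$, so that the basis vectors and the coordinate functionals have norm one. Extending the functionals by Hahn–Banach gives the projection. Take $w=\sum|f_i|$. □

**Lemma A.2.** *Let $\pi$ be stable with roots $\lambda_j=-\alpha_j+\mathrm i\omega_j$, $j\in[m]$, and let $f\in X(\pi)$. For $t,\tau>0$ and $\omega\in\mathbb R$,*
$$|f(t)|\le m\|f\|/t,\tag{1}$$
$$\Big|\int\chi(t)f(t)e^{-\mathrm i\omega t}dt\Big|\le\frac{Cm^{3/2}\|f\|}{\min_j|\lambda_j-\mathrm i\omega|},\tag{2}$$
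$$\int_\tau^{4\tau}|f|\le20m^2\|f\|\,\max_j\min\Big\{\alpha_j\tau,\frac1{\alpha_j\tau}\Big\}.\tag{3}$$

*Proof.* Left shifts preserve $X(\pi)$ and do not increase the norm. Lemma A.1 applied to $f(\cdot+t-h)$ gives $|f(t)|\le w(h)\|f\|$ for $0\le h\le t$. Integrating in $h$ proves (1).

Give $X(\pi)$ the inner product of $L^2[1,\infty)$ and let $A=d/dt$. Then
$$\langle(A+A^*)f,f\rangle=-|f(1)|^2.$$
So $A+A^*$ is negative semidefinite with trace $-2\sum\alpha_j$, and
$$|f(1)|^2\le2\Big(\sum_j\alpha_j\Big)\|f\|_{L^2[1,\infty)}^2.\tag{4}$$

For (2), let $\delta=\min_j|\lambda_j-\mathrm i\omega|$ and $A_\omega=(A-\mathrm i\omega)^{-1}$. In a Schur basis, $A_\omega$ is upper triangular with diagonal entries of modulus at most $1/\delta$. Its entries above the diagonal equal those of
$$A_\omega+A_\omega^*=A_\omega^*(A+A^*)A_\omega.$$
This matrix is semidefinite with diagonal entries of modulus at most $2/\delta$, so all its entries obey that bound. Hence $\|A_\omega\|_{\rm op}\le2m/\delta$.

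Put $g=A_\omega f$. By (1), $\|f\|_{L^2[1,\infty)}\le\sqrt m\|f\|$, and so $\|g\|_{L^2[1,\infty)}\le2m^{3/2}\|f\|/\delta$. Since $(ge^{-\mathrm i\omega t})'=fe^{-\mathrm i\omega t}$, the integral in (2) equals $-\int\chi'ge^{-\mathrm i\omega t}$. This proves (2).

For (3), rescale to $\tau=1$ and call the maximum $1/K$. We may assume $K>m^2$. Every root is then *slow* ($\alpha_j\le1/K$) or *fast* ($\alpha_j\ge K$). Let $Sf(t)=f(t-1/m)$ and
$$g=\prod_{j\text{ fast}}(I-e^{\lambda_j/m}S)f.$$
Then $g$ belongs to the solution space of the slow roots. Its values on $[1,\infty)$ involve only values of $f$ on $[0,\infty)$. Since $e^{-K/m}\le m/K$,
$$\|g-f\|_{L^1[1,\infty)}\le\big((1+m/K)^m-1\big)\|f\|\le2m^2\|f\|/K.$$
In particular, $\|g\|_{L^1[1,\infty)}\le3\|f\|$. Apply (4), for the slow roots, to the left shifts of $g$. This gives
$$\sup_{t\ge1}|g|^2\le\frac{2m}K\cdot3\|f\|\sup_{t\ge1}|g|.$$
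Therefore $\int_1^4|f|\le(18m+2m^2)\|f\|/K$. □

### A.2 Rapidly oscillating targets

Both lower bounds are constructed on tori. For each torus, fix a vector $\vartheta$ with rationally independent coordinates. For a continuous function $F$ on the torus, write $F[t]=F(R\vartheta t)$, where $R$ is a large parameter. On a product of two tori, define $F[t,s]$ likewise. The Riemann–Lebesgue lemma and uniform approximation by trigonometric polynomials give
$$\int g(t)F[t]\,dt\longrightarrow\mathbb EF\int g\qquad(R\to\infty)\tag{5}$$
for integrable $g$, and similarly in two variables. We use the pairing
$$\langle\rho,F\rangle=\iint\rho(t,s)\chi(t)\chi(s)F[t,s]\,dt\,ds,\qquad|\langle\rho,F\rangle|\le\|\rho\|\sup|F|.$$

Fix a finite set of frequencies $\gamma$ containing all those used in a construction. Choose $\delta_0>0$ so that the numbers $\gamma\cdot\vartheta$ are at least $2\delta_0$ apart. A real matrix *sees* $\gamma$ if it has an eigenvalue $\lambda$ with $|\operatorname{Im}\lambda-R\gamma\cdot\vartheta|<R\delta_0$.

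A matrix of size $m$ sees at most $m$ of these frequencies. Its spectrum is closed under conjugation. Thus, for $f$ in its encoder or decoder space, (2) gives
$$\Big|\int\chi(t)f(t)e^{\pm\mathrm iR(\gamma\cdot\vartheta)t}dt\Big|\le\frac{Cm^{3/2}}{R\delta_0}\|f\|\qquad\text{if }\gamma\text{ is unseen}.\tag{6}$$

In a lower bound we may assume $\|\hat\rho\|\le2\|\rho\|$, since otherwise the zero model is better. We choose $R$ last. Our trigonometric test functions come from finite families independent of $R$, and (6) is used only for matrices of bounded size. Consequently, every $o(1)$ below is uniform over the competing models.

We also need the Rudin–Shapiro signs (Rudin, 1959). For $\ell$ a power of two, there are $\varepsilon_l=\pm1$ such that
$$r_\ell(\theta)=(2\ell)^{-1/2}\sum_{l=1}^\ell\varepsilon_l\cos l\theta\quad\text{satisfies}\quad|r_\ell|\le1.$$
We have $\mathbb Er_\ell=0$ and $\mathbb Er_\ell^2=1/4$. The nonzero Fourier coefficients have modulus $(8\ell)^{-1/2}$.

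## B The loss at fixed sizes

*Proof of Theorem 4.1(a).* Regard the input coordinate as part of the variable $s$. Take three models: $\rho_E$ with encoder space $\mathcal F$ of width $m_E$, $\rho_D$ with decoder space $\mathcal D$ of width $m_D$, and $\rho_C$ of rank at most $N$. For $\epsilon>0$, set
$$Z=|\rho_C-\rho_E|+|\rho_C-\rho_D|,\qquad u(t)=\int Z\,ds+\epsilon u_0(t),\qquad w(s)=\int Z\,dt+\epsilon w_0(s).$$
Here $u_0,w_0$ are positive probability densities that dominate, up to constants, bases of the finitely many spaces involved.

For a kernel $K$, let $\widetilde K$ be the integral operator between $L^2$ spaces with kernel $K/\sqrt{uw}$. The Cauchy–Schwarz inequality gives
$$\|K\|\le(\|Z\|+\epsilon)\|\widetilde K\|_{\rm HS}.$$
If $|K|\le Z$, then $\|\widetilde K\|_{\rm op}\le1$, because
$$\iint\frac{Z|f(t)g(s)|}{\sqrt{uw}}\le\Big(\iint\frac{Z|f|^2}u\Big)^{1/2}\Big(\iint\frac{Z|g|^2}w\Big)^{1/2}\le\|f\|_2\|g\|_2.$$

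Let $\Pi,\Pi'$ be the orthogonal projections onto $\mathcal D/\sqrt u$ and $\mathcal F/\sqrt w$. The operator $\Pi\widetilde\rho_C\Pi'$ corresponds to a kernel $\hat\rho\in\mathcal D\otimes\mathcal F$ of rank at most $N$. Moreover,
$$\widetilde\rho_C-\Pi\widetilde\rho_C\Pi'=(I-\Pi)\widetilde\rho_C+\Pi\widetilde\rho_C(I-\Pi').$$
The two terms have orthogonal ranges and rank at most $N$. Each has operator norm at most one, since we may subtract $\widetilde\rho_D$ from $\widetilde\rho_C$ in the first and $\widetilde\rho_E$ in the second. Their sum therefore has Hilbert–Schmidt norm at most $\sqrt{2N}$. It follows that
$$\|\rho-\hat\rho\|\le\|\rho-\rho_C\|+\sqrt{2N}\big(\|\rho-\rho_E\|+\|\rho-\rho_D\|+2\|\rho-\rho_C\|+\epsilon\big).$$
Take infima and use $1+2\sqrt2<4$. □

*Proof of Theorem 4.1(b).* Choose a power of two $\ell$ with $4\ell\le N<8\ell$. After changing the sign of $r_\ell$ if necessary, the set $\Lambda_0=\{l\in[\ell]:\varepsilon_l=1\}$ has at least $\ell/2$ elements. Let $\Lambda_0'=[2\ell-1]\setminus\Lambda_0$ and put
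$$F(\theta)=2\sum_{l\in\Lambda_0}\Big(1-\frac l{2\ell}\Big)\cos l\theta.$$
Define $F_*$ in the same way from $\Lambda_0'$. Then $1+F+F_*$ is a Fejér kernel, so $\mathbb E|F+F_*|\le2$.

Enlarge $\Lambda_0,\Lambda_0'$ to disjoint sets $\Lambda,\Lambda'$ of positive integers, of sizes $\lfloor m_D/2\rfloor$ and $\lfloor m_E/2\rfloor$. Define
$$\rho(t,s)=e^{-t-s}\Big(F(R(t-s))+\ell\sum_{l\in\Lambda,\ l'\in\Lambda'}\cos(Rlt)\cos(Rl's)\Big).$$
This is a model of decoder width at most $m_D$ and rank at most $2\ell+1\le N$. Replacing $F$ by $-F_*$ gives a model of encoder width at most $m_E$. By (5), $\Sigma\le2+o(1)$.

Now take any model of widths $m_E,m_D$, and use $\vartheta=1$ and $\delta_0=1/2$. A real matrix of size $m$ sees at most $\lfloor m/2\rfloor$ positive integers. There are two cases.

Suppose $V$ fails to see some $l\in\Lambda$, or $W$ fails to see some $l'\in\Lambda'$. Choose the other index arbitrarily in its set and test against $\cos l\theta\cos l'\phi$. The pairing with $\hat\rho$ is $o(1)$ by (6). Since $l\ne l'$, the pairing with $\rho$ tends to $c_\chi^2\ell/4$.

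Otherwise, the positive integers seen by $V$ and $W$ are exactly $\Lambda$ and $\Lambda'$. None is seen by both. Test against $r_\ell(\theta-\phi)$. The pairing with $\hat\rho$ is again $o(1)$, while that with $\rho$ tends to
$$\frac{c_\chi^2}{\sqrt{2\ell}}\sum_{l\in\Lambda_0}\Big(1-\frac l{2\ell}\Big)\ge\frac{c_\chi^2\sqrt\ell}{4\sqrt2}.$$

In both cases $\|\rho-\hat\rho\|\ge c\sqrt N$ for large $R$. Dividing $\rho$ by $3$ gives the required target. □

## C Upper bounds after enlargement

### C.1 A de la Vallée Poussin operator

**Lemma C.1.** *Let $\Gamma\subset\mathbb Z$ with $1\le|\Gamma|\le m$, let $k\in[m]$, and let $r\ge0$ be an integer. There is a trigonometric polynomial $v$ with at most $(4kr+1)^2(2em/k)^{2k}$ frequencies such that*
$$0\le\hat v\le1,\qquad\hat v=1\text{ on }\Omega:=\Gamma+\{-r,\dots,r\},\qquad\mathbb E|v|\le4\sqrt{m/k}.$$

*Proof.* Let $\Gamma_j$ be the sum of $j$ copies of $\Gamma$ and the integer interval $[-(k+j)r,(k+j)r]$. Then $\Gamma_j+\Omega=\Gamma_{j+1}$ and $|\Gamma_0|=2kr+1$. Also,
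$$|\Gamma_k|\le(4kr+1)\binom{m+k-1}k\le(4kr+1)(2em/k)^k.$$
Hence some $j<k$ satisfies $|\Gamma_{j+1}|/|\Gamma_j|\le4em/k$. Set
$$v(\theta)=\frac1{|\Gamma_j|}\Big(\sum_{l\in\Gamma_{j+1}}e^{\mathrm il\theta}\Big)\Big(\sum_{l\in\Gamma_j}e^{-\mathrm il\theta}\Big).$$
Its coefficients are $\hat v(l)=|(\Gamma_j+l)\cap\Gamma_{j+1}|/|\Gamma_j|$, and at most $|\Gamma_k|^2$ of them are nonzero. By Cauchy–Schwarz, $\mathbb E|v|\le(|\Gamma_{j+1}|/|\Gamma_j|)^{1/2}$. □

**Proposition C.2.** *Let $\mathcal D$ be a decoder space of width $m$, and let $k\in[m]$. There are a decoder space $\mathcal D'$ of width at most $(em/k)^{Ck}$ and a linear map $T:L^1[0,\infty)\to\mathcal D'$ such that $T$ is the identity on $\mathcal D$ and $\|T\|\le C\sqrt{m/k}$. If the decoder has only real eigenvalues, one can have width at most $(2m)^C$ and $\|T\|\le C$.*

*Proof.* Let $\mathcal D\subset X=X(\pi)$, with roots as in Lemma A.2. We first work over $\mathbb C$. Write $\chi_\tau(t)=\chi(t/\tau)$.

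**Step 1: selecting time scales.** Let $K=80m^4$ and
$$\mathcal J=\{\tau\in2^{\mathbb Z}:1/K<\alpha_j\tau<K\text{ for some }j\}.$$
Then $|\mathcal J|\le Cm^2$. Summing the geometric series in (3) gives
$$\sum_{\tau\notin\mathcal J}\|\chi_\tau f\|\le20m^2\cdot\frac{4m}K\|f\|=\frac{\|f\|}m,\qquad f\in X.\tag{7}$$

**Step 2: one scale.** Consider $\tau=1$. Apply Lemma C.1 with $\Gamma=\{\lfloor\omega_j\rfloor\}$ and $r=m^{10}$. For $f\in L^1$, let $f^\circ$ be the $2\pi$-periodic extension of $\chi f$.

If $f\in X$, then (2) bounds the sum of the squared Fourier coefficients of $f^\circ$ outside $\Omega$ by $Cm^4\|f\|^2/r$. With normalised convolution, Parseval's identity gives
$$\|v*f^\circ-f^\circ\|_{L^1[0,2\pi]}\le Cm^{-3}\|f\|.$$

To return to decaying functions, use
$$p(t)=e^{-mt}\sum_{j<5m}\frac{(mt)^j}{j!}.$$
This is the tail probability of a Gamma variable with mean $5$ and variance $5/m$. It decreases from $1$ to $0$. Chebyshev's inequality gives $1-p\le5/m$ on $[0,4]$ and $\sum_{j\ge1}p(2\pi j)\le5/m$. Thus $T_1f=p\cdot(v*f^\circ)$ satisfies
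$$\|T_1f\|\le24\sqrt{m/k}\,\|\chi f\|\qquad(f\in L^1),$$
$$\|T_1f-\chi f\|\le Cm^{-3}\|f\|+10\|\chi f\|/m\qquad(f\in X).$$
The range of $T_1$ uses the exponents $-m+\mathrm il$, with multiplicity $5m$, for the frequencies $l$ of $v$. Applying the construction to the rescaled space gives an operator $T_\tau$ with the same bounds for $\chi_\tau$.

**Step 3: assembling the scales.** Put $T_*=\sum_{\tau\in\mathcal J}T_\tau$. Since $\sum_\tau\|\chi_\tau f\|=\|f\|$, Step 2 and (7) give
$$\|T_*\|\le24\sqrt{m/k},\qquad\|(I-T_*)|_X\|\le C/m.$$
Let $\Pi$ be the projection onto $X$ from Lemma A.1, and set $T=T_*+(I-T_*)\Pi$. This operator fixes $X$ and has norm at most $C\sqrt{m/k}$.

For real inputs, take its real part, which at most doubles the number of exponents. The resulting width is at most
$$2m+10m|\mathcal J|(4km^{10}+1)^2(2em/k)^{2k}\le(em/k)^{Ck}.$$
Here we used $(em/k)^k\ge\max\{em,2^k\}$.

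If all roots are real, then $\Gamma=\{0\}$ at every scale. We may then apply Lemma C.1 with both of its parameters $m,k$ equal to one, keeping the same $r$. This proves the last assertion. □

### C.2 Proof of Theorem 4.2

Let $\rho_E,\rho_D,\rho_C,\mathcal F,\mathcal D$ be as in the proof of Theorem 4.1(a).

**(a)** Apply $T$ in the variable $t$. By Fubini's theorem, its norm on kernels is at most $\|T\|$. The model $T\rho_E$ lies in $\mathcal D'\otimes\mathcal F$. Since $T\rho_D=\rho_D$,
$$\|\rho-T\rho_E\|\le\|\rho-\rho_D\|+\|T\|\,\|\rho_D-\rho_E\|.$$
Taking infima proves (a).

**(b)** We use Barvinok (2014, Theorem 1.1). It states that if $\tau>1$ and
$$(\tau-\sqrt{\tau^2-1})^k+(\tau+\sqrt{\tau^2-1})^k\ge6\binom{n+k}k^{1/2},$$
then every symmetric convex body $\mathcal B\subset\mathbb R^n$ admits a symmetric polytope $\mathcal P$ with at most $8\binom{n+k}k$ vertices and $\mathcal P\subset\mathcal B\subset\tau\mathcal P$. For $n,k\le N$, the condition holds with $\tau=14\sqrt{N/k}$.

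Let $z(t)$ be the class of $\rho_C(t,\cdot)$ in the quotient space $L^1/\mathcal F$. These classes span a space of dimension at most $N$, and $\int\|z(t)\|\,dt\le\|\rho_C-\rho_E\|$. Apply Barvinok's theorem to the unit ball of this span. Triangulating the boundary of the polytope gives measurable coefficients with
$$z(t)=\sum_if_i(t)z_i,\qquad\sum_i|f_i(t)|\le\tau\|z(t)\|,$$
where the $z_i$ are the vertices.

Choose representatives $g_i$ of $z_i$ with $\|g_i\|\le1$, which is possible because $\mathcal F$ is finite-dimensional. Then
$$\rho'=\rho_C-\sum_if_i\otimes g_i$$
lies in $L^1\otimes\mathcal F$. It has rank at most $N+8\binom{N+k}k\le(eN/k)^{Ck}$, and $\|\rho'-\rho_C\|\le\tau\|\rho_C-\rho_E\|$.

Write $\rho'$ as a sum of that many products with second factors in $\mathcal F$. Approximate the first factors by linear combinations of $e^{-t},e^{-2t},\dots$, which are dense in $L^1$. This gives models arbitrarily close to $\rho'$ and proves (b).

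**(c)** Take a model from (b) with $k=N$, and use it as $\rho_E$ in (a) with $k=m_D$. Applying $T$ does not increase the rank. □

## D Lower bounds after enlargement

### D.1 A bounded test polynomial

**Lemma D.1.** *Let $k\in[N]$ and $B=3\sqrt{Nk}$. There are real numbers $\tau_j$ with $|\tau_j|\le B(2k/N)^{j/2}$ such that*
$$\Psi(u)=\sum_{j=1}^Nu_j+\sum_{|S|>k}\tau_{|S|}u_S$$
*satisfies $|\Psi|\le B$ on $[-1,1]^N$.*

*Proof.* Let $p$ be a real polynomial of degree at most $k$, and let $J=[-\sqrt{2k},\sqrt{2k}]$. Bernstein's inequality at the midpoint of $J$, applied to $p(v)(1-v^2/(2k))^k$, gives
$$|p'(0)|\le3\sqrt k\,\max_J|p(v)|e^{-v^2/2}.$$
By Hahn–Banach, there is a real signed measure $\mu$ on $J$ with $\int p\,d\mu=p'(0)$ for all such $p$ and $\int e^{v^2/2}d|\mu|\le3\sqrt k$. Define
$$\Psi(u)=\sqrt N\operatorname{Im}\int\prod_{j=1}^N\Big(1+\frac{\mathrm ivu_j}{\sqrt N}\Big)d\mu(v).$$
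The product has modulus at most $e^{v^2/2}$, so $|\Psi|\le B$. Expanding it gives the stated coefficients. □

### D.2 Proof of Theorem 4.3

**Step 1: large sets with smaller symmetric differences.** Let $n=C_0N$ for a large absolute integer $C_0$. Given $I_1,\dots,I_N\subset[n]$, write $I_S$ for the symmetric difference of the $I_j$, $j\in S$. We can arrange that
$$|I_j|\ge0.99n,\qquad I_j\not\subset I_{j'}\ \ (j\ne j'),\qquad|I_S|\le0.51n\ \ (|S|>500).\tag{8}$$

To see this, put each element into each $I_j$ independently with probability $0.995$. An element then belongs to $I_S$ with probability $(1-(-0.99)^{|S|})/2$, which is at most $0.505$ when $|S|>500$. By Hoeffding's inequality, each requirement in (8) fails with probability at most $e^{-cn}$. There are at most $2^N+N^2$ requirements, so a union bound applies.

**Step 2: encoder features.** Let $q$ be the largest integer with $q^{1.03n}\le m_E$. Divide the circle into $q$ equal arcs. For an integer $h$, let $K_a$, $a\in[q]$, be the Fejér mean of order $hq$ of the indicator of the $a$-th arc. Let $\sigma$ be the Fejér mean of order $h$ of $\operatorname{sign}\sin\phi$. Then
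$$K_a\ge0,\qquad\sum_aK_a=1,\qquad|\hat K_a|\le1/q,\qquad|\sigma|\le1,\qquad\mathbb E\sigma=0.$$
Define the addressing function
$$\beta(\theta,\phi_1,\dots,\phi_q)=\sum_{a=1}^qK_a(\theta)\sigma(\phi_a).$$
It has mean zero, modulus at most one, and at most $(2hq)^2$ frequencies.

The frequencies beyond $q\sqrt h$ carry a fraction $O(h^{-1/2})$ of the energy of an arc indicator, uniformly in $q$. On the other frequencies, the Fejér multiplier is at least $1-h^{-1/2}$. The same argument applies to $\sigma$. Therefore
$$\mathbb E\beta^2=q\,\mathbb EK_1^2\,\mathbb E\sigma^2\ge1-Ch^{-1/2}.$$
Fix $h\asymp N^2$ so that $(\mathbb E\beta^2)^n\ge1/2$.

By taking the constant in $m_E\ge N^{CN}$ large, we can make $q$ exceed any prescribed fixed power of $N$. We use this to absorb factors of the form $(Ch)^n$ into small powers of $q^n$. In particular,
$$m_E\le q^{1.04n},\qquad D:=m_E^{7/5}\le q^{1.456n}.$$

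Take copies $\beta_1,\dots,\beta_n$ of $\beta$ in independent variables. Put $b_S=\prod_{i\in I_S}\beta_i$, and write $b_j$ for $b_{\{j\}}$.

**Step 3: the target and its separate errors.** Let $\ell$ be the largest power of two with $2N\ell\le m_D$. On a second torus, let $y_1,\dots,y_N$ be copies of $r_\ell$ in independent variables. Set
$$\rho(t,s)=e^{-t-s}\sum_{j=1}^Ny_j[t]\,b_j[s].$$
Then $\|\rho\|\le N$. This kernel has rank at most $N$, decoder width at most $2N\ell$, and encoder width at most $N(2hq)^{2n}\le m_E^2$. Thus $\mathcal E(m_E^2,m_D,N)=0$.

For $|\eta|\le1$, consider
$$Z_\eta=\sum_{S\subset[N]}\eta^{|S|}y_Sb_S.$$
Its mean is one. It is also nonnegative. Indeed, at a fixed point of the tori, take independent random signs $\xi_i$ with expectations $\beta_i$. Then $Z_\eta$ is the expectation of $\prod_j\big(1+\eta y_j\prod_{i\in I_j}\xi_i\big)$.

Fix a finite signed measure $\mu$ on $[-1,1]$ with moments $\mu_1=1$ and $\mu_j=0$ for $j=0,2,3,\dots,500$. Its total variation is an absolute constant. Hence
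$$Z=\int Z_\eta\,d\mu(\eta)=\sum_jy_jb_j+\sum_{|S|>500}\mu_{|S|}y_Sb_S$$
satisfies $\mathbb E|Z|\le C$. By (8), the model $\rho-e^{-t-s}Z[t,s]$ has encoder width at most
$$2^N(2hq)^{1.02n}\le q^{1.03n}\le m_E.$$
By (5), $\mathcal E_E(m_E)\le C$ for large $R$. At the end we divide $\rho$ by this constant.

**Step 4: features missed by a given encoder.** Fix a competing encoder of width at most $D$, with space $\mathcal F$. We construct real trigonometric polynomials $b_j^*$ such that
$$|b_j^*|\le1,\qquad\mathbb Eb_jb_j^*\ge\tfrac14,\qquad\mathbb Eb_{j'}b_j^*=0\quad(j'\ne j),\tag{9}$$
and, for large $R$,
$$\Big|\int f(s)\chi(s)b_j^*[s]\,ds\Big|\le\epsilon\|f\|\quad(f\in\mathcal F),\qquad\epsilon:=\frac{c_\chi^2}{1000N}.\tag{10}$$

Let $q_j=q^{|I_j|}$, and expand over addresses:
$$b_j=\sum_{a\in[q]^{I_j}}b_{j,a},\qquad b_{j,a}=\prod_{i\in I_j}K_{a_i}(\theta_i)\sigma(\phi_{i,a_i}).$$
Since $\mathbb E\sigma=0$, these $q_j$ terms have disjoint spectra. They have equal $L^2$ norms, and their Fourier coefficients have modulus at most $1/q_j$.

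Keep the terms that contain at most $2D/q_j$ frequencies seen by the encoder. At least half are kept. Let $b_j^*$ be their sum. The first two claims in (9) follow from $\sum_aK_a=1$ and $\mathbb Eb_j^2\ge1/2$. For the third, (8) shows that $b_{j'}$ contains a mean-zero factor $\beta_i$ with $i\notin I_j$.

Let $g_j$ be the part of $b_j^*$ with seen frequencies. Group it according to the harmonics of $\sigma$:
$$g_j=\sum_l\sum_aA_{a,l}(\theta)\prod_{i\in I_j}e^{\mathrm il_i\phi_{i,a_i}},\qquad 0<|l_i|\le h.$$
There are at most $(2h)^n$ vectors $l$. By the selection rule, $|A_{a,l}|\le2D/q_j^2$. Hence
$$\Big(\sum_a|A_{a,l}|^2\Big)^{1/2}\le2Dq_j^{-3/2}\le2Dq^{-1.485n}.$$

For fixed $l$ and $\theta$, the inner sum is a multilinear form in independent blocks of independent uniform unimodular variables. Apply Khintchine's inequality in each block, with Minkowski's inequality between successive blocks. This yields
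$$(\mathbb E|g_j|^{100})^{1/100}\le(Ch)^nDq^{-1.485n}.$$

For $f\in\mathcal F$, (1) gives $\|\chi f\|_\infty\le D\|f\|$, and so $\|\chi f\|_{100/99}\le D^{0.01}\|f\|$. Use Hölder's inequality on $[1,4]$ and (5) for $g_j$, and use (6) for $b_j^*-g_j$. The left side of (10) is then at most
$$\big((Ch)^nD^{1.01}q^{-1.485n}+o(1)\big)\|f\|\le\big((Ch)^nq^{-0.014n}+o(1)\big)\|f\|.$$
This proves (10) when $q$ exceeds a sufficiently large fixed power of $N$.

Put $G=\sum_jy_jb_j^*$. For a model $\hat\rho$ with this encoder and $\|\hat\rho\|\le2N$, (10) implies
$$\int\Big|\int\hat\rho(t,s)\chi(s)G[t,s]\,ds\Big|\,dt\le2N^2\epsilon=\frac{c_\chi^2N}{500}.\tag{11}$$
By (5) and (9), uniformly in $t$,
$$\int\rho(t,s)\chi(s)G[t,s]\,ds\ge c_\chi e^{-t}\Big(\frac14\sum_jy_j[t]^2-o(1)\Big).\tag{12}$$
Write $\Delta=\rho-\hat\rho$.

**Step 5: the decoder bound.** Suppose that the decoder width is at most $M\le(m_D/k)^{(k+1)/2}$. Since $\mathbb Ey_j^2=1/4$, (11) and (12) give
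$$\langle\Delta,G\rangle\ge c_\chi^2N/20$$
for large $R$.

Let $\Psi$ be the polynomial from Lemma D.1, evaluated at $u_j=y_jb_j^*$. Then $|\langle\Delta,\Psi\rangle|\le B\|\Delta\|$.

Expand $\Psi-G$ in the frequencies of the decoder torus. Each frequency comes from a unique set $S$ with $|S|>k$. Since $4N\ell>m_D$, its coefficient, as a function on the encoder torus, is bounded by
$$B\Big(\frac{2k}N\Big)^{|S|/2}(8\ell)^{-|S|/2}\le B\Big(\frac k{m_D}\Big)^{(k+1)/2}\le\frac BM.$$
The decoder sees at most $M$ frequencies. Together they contribute at most $B\|\Delta\|$ to $|\langle\Delta,\Psi-G\rangle|$.

Each unseen frequency pairs to $o(1)$ with $\hat\rho$, by (6). It also pairs to $o(1)$ with $\rho$, by (5), because $|S|\ge2$. Consequently,
$$c_\chi^2N/20\le2B\|\Delta\|+o(1).$$
As $B=3\sqrt{Nk}$, this proves (a).

**Step 6: the coding bound.** Suppose instead that $\hat\rho$ has rank at most $N'$, with $N\le N'\le2^N$. The functions $\Delta(t,\cdot)$ lie in a space of dimension at most $2N'$. Lemma A.1 gives a function $w$ with
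$$\int w\le2N',\qquad|\Delta(t,s)|\le w(s)\|\Delta(t,\cdot)\|.$$

Let $p=\lceil\log_2N'\rceil+3$ and $\lambda=2\sqrt{2pN}$. Let $\nu$ be the probability measure $c_\chi^{-1}e^{-t}\chi(t)\,dt$. Integrating Hoeffding's tail bound gives
$$\mathbb E\Big|\sum_jz_jy_j\Big|^{2p}\le2(2pN)^p,\qquad z\in[-1,1]^N.$$
Apply (5) to the finitely many monomials in this expression. For large $R$ and every $s$, we obtain $\int|G[t,s]|^{2p}d\nu(t)\le3(2pN)^p$. Therefore
$$J(t)=\int w(s)\big(|G[t,s]|/\lambda\big)^{2p}ds\qquad\text{satisfies}\qquad\int J\,d\nu\le6N'4^{-p}\le\frac1{16}.$$

The set $\mathcal G=\{t:J(t)\le1\}$ thus has $\nu(\mathcal G)\ge15/16$. It follows that $\int_{\mathcal G}y_j[t]^2d\nu\ge3/16-o(1)$ for each $j$. By (11) and (12), for large $R$,
$$\int_{\mathcal G}\chi(t)\int\Delta(t,s)\chi(s)G[t,s]\,ds\,dt\ge c_\chi^2N/25.$$

On the other hand, $|G|\le\lambda+\lambda(|G|/\lambda)^{2p}$. For $t\in\mathcal G$, the inner integral is therefore at most $2\lambda\|\Delta(t,\cdot)\|$. We conclude that
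$$\|\Delta\|\ge\frac{c_\chi^2N}{50\lambda}\ge c\sqrt{N/\log N'}.$$
This proves (b). There are finitely many values of $k$, $M$ and $N'$, so a single large $R$ works for all of them. □

## E The exact trade-off

*Proof of Corollary 4.4.* Let $\Phi$ be the asserted order, and put $g(k)=k\log(em/k)$. The function $z/\log(ez)$ increases on $[1,\infty)$, and its inverse is comparable to $x\log(ex)$. Taking $z=m/k$ gives, for $k\in[m]$,
$$g(k)\ge c\log M\ \Rightarrow\ \sqrt{m/k}\le C\Phi,\qquad g(k)\le C\log M\ \Rightarrow\ \sqrt{m/k}\ge c\Phi.\tag{13}$$

**Upper bounds.** Let $C_1$ be the exponent constant in Theorem 4.2(a), enlarged if necessary so that $(2em/k)^{2k}\le(em/k)^{C_1k}$.

If $\log M<C_1g(1)$, then $\Phi\asymp\sqrt m$. Apply Theorem 4.1(a) with $N=m$, noting that $\mathcal E_C(m)\le\mathcal E_D(m)$. For $\kappa_{\mathbb T}$, use $v=\sum_{l\in\Gamma}e^{\mathrm il\theta}$.

Otherwise, choose the largest $k\in[m]$ with $C_1g(k)\le\log M$. Theorem 4.2(a), and Lemma C.1 with $r=0$, bound the two quantities by $C\sqrt{m/k}$. If $k=m$, this is at most $C\Phi$. If $k<m$, then $2C_1g(k)\ge C_1g(k+1)>\log M$, and (13) applies.

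**Lower bounds.** Both quantities are at least one. For $\kappa$, this follows from any target $e^{-t}f(s)$ with $\mathcal E_E(m_E)>0$. We may therefore assume $m\ge4$.

Put $N=\lfloor m/2\rfloor$, and choose the least $k\in[N]$ with $M\le(2N/k)^{(k+1)/2}$. If there is none, then $M>2^{N/2}$ and $\Phi\asymp1$. Otherwise $g(k)\le C\log M$, by minimality if $k>1$ and because $M\ge m$ if $k=1$. Theorem 4.3(a) with $m_D=m$, together with (13), gives $\kappa\ge c\Phi$.

For $\kappa_{\mathbb T}$, take a set $\Gamma$ containing $\pm3,\pm3^2,\dots,\pm3^N$. Evaluate $\Psi$ at $u_j=\cos3^j\theta$, and let $G=\sum_ju_j$. Signed sums of distinct powers of $3$ are distinct. Thus every Fourier coefficient of $\Psi-G$ has modulus at most
$$B\big(k/(2N)\big)^{(k+1)/2}\le B/M.$$
An admissible $v$ has at most $M$ nonzero coefficients, each of modulus at most $\mathbb E|v|$. Hence
$$N=\mathbb E\,vG\le|\mathbb E\,v\Psi|+|\mathbb E\,v(\Psi-G)|\le2B\,\mathbb E|v|.$$
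This gives $\kappa_{\mathbb T}\ge\frac16\sqrt{N/k}\ge c\Phi$. □
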